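# A short proof of identification for bidirectional causal effects with binary outcomes

Claude

*Autonomous unpublished manuscript*

> *Abstract:* Two binary outcomes that influence each other can be modeled by thresholding a pair of simultaneous linear equations. With one valid and relevant instrument per equation, and independent normal errors of equal variance, Deng, Shuai and Luo (2026) expressed both causal effects through four Probit slopes. We derive their formulas from one linear equation, whose unknown is the ratio of the two latent conditional variances. The argument never divides by a causal effect and never chooses among candidate solutions. The model excludes effects whose product is $1$. When the product is $-1$ the formulas read $0/0$, and we prove identification from the joint distribution of the outcomes. Under nondegeneracy conditions, the same argument reduces the sensitivity analysis for correlated normal errors and two invalid instruments to an equation of degree at most two, where the original analysis uses a quartic.
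>
> *Key words and phrases:* Bidirectional causal inference; Binary outcomes; Instrumental variables; Simultaneous Probit model.

## 1. Introduction

Many pairs of conditions, such as heart disease and diabetes, are thought to aggravate each other. A regression of one on the other then mixes the two directions of influence. Instrumental variables (IVs) can separate them. For example, Davey Smith and Hemani (2014) discussed bidirectional Mendelian randomization, which uses separate instruments for the two traits. Mo and Zhao (2026) identified a stable linear feedback system without selecting instruments, using independent non-Gaussian genetic effects.

Binary outcomes add a difficulty, because thresholding a latent variable erases its scale. Mallar (1977) and Heckman (1978) studied simultaneous equations with thresholded responses. It is classical that, when both responses are binary, exclusion restrictions determine the feedback coefficients up to the ratio of the two reduced-form standard deviations (Maddala, 1983, Chapter 8). Deng, Shuai and Luo (2026, Proposition 1) obtained formulas for the coefficients themselves by assuming independent normal errors of equal variance. Equal error variances had earlier been used to identify causal graphs by Peters and Bühlmann (2014) and, with cycles, by Drton, Hollering and Wu (2023).

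We prove the proposition of Deng et al. by taking the classical scale ratio as the only unknown. This choice has three consequences. First, the proof reduces to a linear equation in the squared ratio, which gives both effects together with their signs. Second, the equation locates the one case in which the formulas are undefined, and we prove that identification still holds there. Third, under nondegeneracy conditions, the equation has degree at most two in the ratio even when the errors are correlated and both instruments violate the exclusion restriction (ER).

The only earlier proof we know of is in the supplement of Deng et al., which was not available to us. Our comparisons therefore concern the solution method displayed in their main text, and are not line-by-line comparisons with that proof.

Section 2 states the model and the identification result. Section 3 treats sensitivity analysis, and Section 4 concludes. Complete proofs are in the Supplementary Materials appended below.

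## 2. Notation and Framework

### 2.1 Binary bidirectional model

Write $a=\beta_{x\to y}$ and $b=\beta_{y\to x}$ for the two causal effects. We observe binary outcomes $X,Y$ and instruments $Z,W$, related by

$$
\begin{aligned}
X^\circ&=\mu_{x0}+bY^\circ+\mu_{xz}Z+U, & X&=\mathbb I(X^\circ>0),\\
Y^\circ&=\mu_{y0}+aX^\circ+\mu_{yw}W+V, & Y&=\mathbb I(Y^\circ>0).
\end{aligned}
\tag{2.1}
$$

The variables $X^\circ,Y^\circ,U,V$ are unobserved, and $(U,V)$ is independent of $(Z,W)$.

### 2.2 Assumptions

**Condition 1 (Regularity).** *(i) $ab\ne1$; (ii) $\mu_{xz}\mu_{yw}\neq0$; (iii) $1,Z,W$ are linearly independent random variables.*

**Assumption 1 (Restrictive normality).** *$U$ and $V$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ unknown.*

This is the setting of Deng et al. They impose Assumption 1 and Condition 1(i) explicitly. Their formulas presuppose the rest: without (ii) they divide by zero, and without (iii) the Probit coefficients are not unique. We do not require the stability condition $|ab|<1$.

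With $c=1/(1-ab)$, the solution of (2.1) is

$$
\begin{aligned}
X^\circ&=c(\mu_{x0}+b\mu_{y0}+\mu_{xz}Z+b\mu_{yw}W)+c(U+bV),\\
Y^\circ&=c(a\mu_{x0}+\mu_{y0}+a\mu_{xz}Z+\mu_{yw}W)+c(aU+V).
\end{aligned}
\tag{2.2}
$$

### 2.3 Identification

Let $s_x,s_y>0$ be the standard deviations of $c(U+bV)$ and $c(aU+V)$. These errors are centered, normal and independent of $(Z,W)$, so

$$
\begin{aligned}
\operatorname{pr}(X=1\mid Z,W)&=\Phi(\xi_{x0}+\xi_{xz}Z+\xi_{xw}W),\\
\operatorname{pr}(Y=1\mid Z,W)&=\Phi(\xi_{y0}+\xi_{yz}Z+\xi_{yw}W),
\end{aligned}
\tag{2.3}
$$

where $\Phi$ is the standard normal distribution function and

$$
(\xi_{xz},\xi_{xw})=\frac{c}{s_x}(\mu_{xz},\,b\mu_{yw}),\qquad
(\xi_{yz},\xi_{yw})=\frac{c}{s_y}(a\mu_{xz},\,\mu_{yw}).
\tag{2.4}
$$

Since $\Phi$ is injective, Condition 1(iii) makes all coefficients in (2.3) identifiable. Following Deng et al., put $k_1=\xi_{yz}/\xi_{xz}$ and $k_2=\xi_{xw}/\xi_{yw}$. The denominators are nonzero by Condition 1(ii).

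**Proposition 1.** *Under Model (2.1), Condition 1 and Assumption 1, both causal effects are identifiable from the distribution of $(X,Y,Z,W)$. Their product is $k_1k_2$.*

*(i) If $k_1k_2\neq-1$, then*

$$
\beta_{x\to y}=\frac{\xi_{yz}}{\xi_{xz}}
\sqrt{\frac{\xi_{xw}^2\xi_{xz}^2-\xi_{yw}^2\xi_{xz}^2}{\xi_{yz}^2\xi_{yw}^2-\xi_{yw}^2\xi_{xz}^2}},
\qquad
\beta_{y\to x}=\frac{\xi_{xw}}{\xi_{yw}}
\sqrt{\frac{\xi_{yz}^2\xi_{yw}^2-\xi_{xz}^2\xi_{yw}^2}{\xi_{xw}^2\xi_{xz}^2-\xi_{xz}^2\xi_{yw}^2}}.
\tag{2.5}
$$

*(ii) If $k_1k_2=-1$, both radicands in (2.5) read $0/0$. The constant $\rho=\operatorname{corr}(X^\circ,Y^\circ\mid Z,W)$ is identifiable, and*

$$
\beta_{x\to y}=k_1\sqrt{\frac{1+k_1\rho}{1-k_1\rho}},\qquad
\beta_{y\to x}=k_2\sqrt{\frac{1-k_1\rho}{1+k_1\rho}}.
\tag{2.6}
$$

Part (i), proved in Section A.1, gives the formulas of Deng et al. wherever they are defined. The two square roots in (2.5) are the scale ratio $r=s_y/s_x$ and its reciprocal. The instruments give $a=k_1r$ and $b=k_2/r$, and Assumption 1 determines $r^2$. Since $r$ is positive by definition, zero effects, negative effects and $|ab|>1$ need no separate treatment.

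Part (ii), proved in Section A.2, completes their assertion of identifiability. It must use more than the two marginal models (2.3). To see this, for any $t>0$ take zero intercepts and

$$
a=t,\quad b=-1/t,\quad \sigma=1,\quad \mu_{xz}=\sqrt{1+t^{-2}},\quad \mu_{yw}=\sqrt{1+t^2}.
$$

The probabilities in (2.3) are then $\Phi(Z-W)$ and $\Phi(Z+W)$, whatever the value of $t$.

Baseline covariates $Q$ may enter both equations linearly. They leave (2.4) and all proofs unchanged, provided that $(Z,W,Q)$ is independent of $(U,V)$ and the components of $(1,Z,W,Q)$ are linearly independent.

## 3. Sensitivity Analysis

Proposition 1 does not depend on this section. We include it to compare the two methods on problems for which Deng et al. describe their solution in the main text.

### 3.1 Sensitivity analysis for Assumption 1

**Assumption 2 (Normality).** *$(U,V)$ is centered and jointly normal, with $\operatorname{Var}(V)=\sigma^2>0$, $\operatorname{Var}(U)=\gamma_1\sigma^2$ and $\operatorname{Cov}(U,V)=\gamma_2\sigma^2$ for given $\gamma_1,\gamma_2$. Moreover, $s_x,s_y>0$.*

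The last requirement is needed for the Probit form (2.3). It is automatic when $\gamma_1>\gamma_2^2$.

**Proposition 2.** *Under Model (2.1), Condition 1 and Assumption 2, we have $(a,b)=(k_1r,k_2/r)$, where $r=s_y/s_x$ is a positive solution of*

$$
\gamma_1(k_1^2-1)r^2+2\gamma_2(k_1-k_2)r+1-k_2^2=0.
\tag{3.1}
$$

The proof is in Section B. When $\gamma_1(k_1^2-1)\neq0$, the roots are

$$
\frac{\gamma_2(k_2-k_1)\pm\sqrt{\gamma_2^2(k_1-k_2)^2+\gamma_1(1-k_1^2)(1-k_2^2)}}{\gamma_1(k_1^2-1)}.
$$

For $k_1\neq0$, the nonzero roots give the candidate pairs in Proposition 2 of Deng et al., and their two sign restrictions reduce to $r>0$. Their expression for $b$ is $k_1k_2$ divided by their expression for $a$, so it is undefined at the null value $a=0$. The expression $k_2/r$ remains valid there.

### 3.2 Sensitivity analysis for the ER assumption

Now let each instrument enter both equations:

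$$
\begin{aligned}
X^\circ&=\mu_{x0}+bY^\circ+\mu_{xz}Z+\delta W+U,\\
Y^\circ&=\mu_{y0}+aX^\circ+\eta Z+\mu_{yw}W+V.
\end{aligned}
\tag{3.2}
$$

The rest of the model is unchanged. As in Deng et al., the sensitivity parameters are $\eta_0=\eta/\mu_{xz}$ and $\delta_0=\delta/\mu_{yw}$. The reduced-form errors are the same as before, so (2.3) holds with new slopes, from which we again form $k_1$ and $k_2$.

**Proposition 3.** *Under Model (3.2), Condition 1 and Assumption 2, suppose that $\xi_{xz}\xi_{yw}\ne0$ and $D=1-\eta_0\delta_0k_1k_2\neq0$. Define the affine functions*

$$
A(t)=\frac{k_1(1-\eta_0\delta_0)t-\eta_0(1-k_1k_2)}{D},\qquad
B(t)=\frac{k_2(1-\eta_0\delta_0)-\delta_0(1-k_1k_2)t}{D}.
$$

*Then $(a,b)=(A(r),B(r)/r)$, where $r=s_y/s_x$ is a positive solution of*

$$
\gamma_1r^2+2\gamma_2rB(r)+B(r)^2=\gamma_1A(r)^2+2\gamma_2A(r)+1.
\tag{3.3}
$$

*This equation has degree at most two. Unless it holds identically, it leaves at most two candidate pairs.*

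The proof is in Section C. For this model, Deng et al. report a quartic equation and, because it is hard to solve, turn to special cases. Equation (3.3) handles all four sensitivity parameters at once.

For $(\gamma_1,\gamma_2)=(1,0)$ it recovers two of their special cases. When $\delta_0=0$ and $b\ne0$, the substitution $r=k_2/b$ gives the quadratic of their Corollary 1. When $\eta_0=0$ and $a\neq0$, the substitution $r=a/k_1$ gives that of their Corollary 2. Their Corollary 3 normalizes $\eta$ and $\delta$ differently and is not treated here.

## 4. Summary

In the binary bidirectional model, two valid instruments determine both causal effects up to one positive scale ratio. Independent normal errors of equal variance give a linear equation for the square of that ratio, and its solution yields the formulas of Deng et al. The equation degenerates only when the product of the effects is $-1$, in which case the latent correlation determines the ratio. Our results concern identification only. Inference near that exceptional case would need a separate study.

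## Supplementary Materials

### A. Proof of Proposition 1

#### A.1 The identification formulas

Put $r=s_y/s_x>0$. Taking ratios in (2.4) gives

$$
a=k_1r,\qquad br=k_2,
\tag{A.1}
$$

so $ab=k_1k_2$. By the definition of $r$,

$$
\operatorname{Var}(rU+brV)=\operatorname{Var}(aU+V).
\tag{A.2}
$$

By (A.1) and Assumption 1, this says $r^2+k_2^2=k_1^2r^2+1$, that is,

$$
(k_1^2-1)\,r^2=k_2^2-1.
\tag{A.3}
$$

If $k_1^2=1$, then (A.3) gives $k_2^2=1$ and hence $ab=\pm1$, which is excluded in part (i). Therefore $r^2=(k_2^2-1)/(k_1^2-1)$. Multiplying numerator and denominator by $\xi_{xz}^2\xi_{yw}^2$ shows that the radicands in (2.5) are $r^2$ and $r^{-2}$. Thus (2.5) is (A.1). ∎

#### A.2 The exceptional case

Suppose that $k_1k_2=-1$. Then $k_2^2-1=-k_2^2(k_1^2-1)$, so (A.3) becomes $(k_1^2-1)(r^2+k_2^2)=0$. Hence $k_1=-k_2=\pm1$, and both radicands in (2.5) read $0/0$.

By (2.2) and (A.1), $\rho$ is the correlation of $rU+k_2V$ and $k_1rU+V$. Therefore

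$$
\rho=k_1\frac{r^2-1}{r^2+1}\in(-1,1),
\qquad\text{so that}\qquad
r^2=\frac{1+k_1\rho}{1-k_1\rho}.
$$

With (A.1), this proves (2.6).

It remains to identify $\rho$. Let $h_x,h_y$ be the two identifiable arguments of $\Phi$ in (2.3). Then

$$
\operatorname{pr}(X=1,Y=1\mid Z,W)=\Phi_2(h_x,h_y;\rho),
$$

where $\Phi_2(\cdot,\cdot;\rho)$ is the standard bivariate normal distribution function with correlation $\rho$. For $|\rho|<1$, the derivative $\partial\Phi_2/\partial\rho$ equals the bivariate normal density at $(h_x,h_y)$ (Plackett, 1954). This density is positive, so the observed probability determines $\rho$.

Finally, $k_1k_2$ is identifiable, so the observed distribution determines whether part (i) or part (ii) applies. ∎

### B. Proof of Proposition 2

Equations (2.4), (A.1) and (A.2) remain valid under Assumption 2. Expanding (A.2) and dividing by $\sigma^2$ gives

$$
\gamma_1r^2+2\gamma_2r(br)+(br)^2=\gamma_1a^2+2\gamma_2a+1.
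\tag{B.1}
$$

Substituting $a=k_1r$ and $br=k_2$ gives (3.1). ∎

### C. Proof of Proposition 3

Solving (3.2) gives the Probit slopes

$$
\begin{aligned}
(\xi_{xz},\xi_{xw})&=\frac{c}{s_x}\bigl(\mu_{xz}(1+b\eta_0),\ \mu_{yw}(b+\delta_0)\bigr),\\
(\xi_{yz},\xi_{yw})&=\frac{c}{s_y}\bigl(\mu_{xz}(a+\eta_0),\ \mu_{yw}(1+a\delta_0)\bigr).
\end{aligned}
$$

The definitions of $k_1$ and $k_2$ therefore read

$$
a-k_1\eta_0(br)=k_1r-\eta_0,\qquad
(br)-k_2\delta_0a=k_2-\delta_0r.
$$

This is a linear system in $(a,br)$ with determinant $D\neq0$, and its solution is $a=A(r)$, $br=B(r)$. The reduced-form errors have not changed, so (B.1) still holds, and substitution gives (3.3). Since $A$ and $B$ are affine, the degree is at most two. ∎
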